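# Boltzmann Meets Pólya: When Does Distributed Routing Scale for Every Source?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for Boltzmann routing concern a network's total consumption or its average user. We ask whether *every* source approaches equilibrium in a time that does not depend on the size of the network. We consider convex link costs with Lipschitz marginal prices, where each source uses boundedly many links and each link serves boundedly many sources. The answer is governed by the random walk on the *conflict graph*, which joins sources that share a link. Under power-law heating and martingale noise, a source's expected time-averaged equilibrium gap vanishes uniformly over all finite networks drawn on a given infinite bounded-degree graph if and only if that graph is recurrent. The positive half holds for all no-regret dynamics. Without noise and at constant temperature, the worst-case time to reach average gap $\varepsilon$ is $\Theta(\varepsilon^{-4})$ under linear volume growth and $\exp\Theta(\varepsilon^{-2})$ under quadratic growth. It is $\Theta(n/\varepsilon^2)$ for $n\ge1/\varepsilon$ sources as soon as cubic growth is allowed. Discounting the scores removes this obstruction: without noise, all sources reach gap $\varepsilon$ in $O(\varepsilon^{-1}\log(1/\varepsilon))$ rounds under any polynomial growth, and in $O(\varepsilon^{-1}\log(n/\varepsilon))$ rounds in general. No local protocol can avoid the factor $\log n$.

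**Index Terms:** Boltzmann routing; Nash equilibrium; no-regret learning; random walks; recurrence; scalability.

## I. Introduction

The main reason to route traffic in a distributed way is scale. A source that measures a few path prices and adjusts a few variables does the same work in a metropolitan network as in a continental one. One hopes that it also waits about as long for its routes to settle. If it does not, then enlarging one part of a network can degrade service in another, however cheap each update may be.

Mertikopoulos, Moustakas and Tzanakaki [1] proposed such a method for energy-efficient routing. Each link charges its marginal consumption, and each source splits its traffic according to a Boltzmann distribution over cumulative path prices. They bounded the long-term average of the network's total consumption under noise of any magnitude. In simulations with up to 100 sources, they also found the speed of convergence to be insensitive to the number of sources.

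However, a bound on total consumption says little about a given source, and the same limitation runs through the literature. Blum, Even-Dar and Ligett [2] showed that no-regret learning puts most users near equilibrium most of the time. The fast sampling policies of Fischer, Räcke and Vöcking [3] reach approximate equilibria that exempt a small fraction of the traffic. Later work controls the global potential [4], [5], or has bounds that grow with the numbers of players and resources [6]. An aggregate bound controls the worst source only at the cost of a factor that grows with the network.

In this paper we determine when this factor is real, for networks of bounded local complexity with Lipschitz prices. Under any no-regret dynamics, we bound a source's time-averaged equilibrium gap by the square root of a conductance. This conductance is the reciprocal of the time that a killed random walk on the conflict graph spends at the source. We then show that Boltzmann routing can attain the bound, and that it can fail on every transient graph of bounded degree. For power-law heating schedules, the method therefore scales exactly on recurrent graphs. By Pólya's theorem [7], it scales on the planar lattice and not on the cubic one. Even in the plane, it can need time exponential in $1/\varepsilon$ to reach gap $\varepsilon$.

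The failure is caused by long memory. We show that discounted scores give size-independent guarantees whenever the conflict graph has subexponential growth. Without a growth assumption and without noise, they need $O(\log n)$ rounds at fixed accuracy, which is optimal among all local protocols.

The closest precedent that we know lies outside routing. Gallay and Slijepčević [8] proved that extended gradient systems relax locally in dimensions one and two, and can fail to do so in higher dimensions. Our upper bound uses a cutoff argument of the classical Caccioppoli type, in the same spirit. It applies to trajectories that need not dissipate any energy, and our counterexamples have convex costs. That long memory can slow down learning was shown for zero-sum games by Cai et al. [9]. Discounted scores are well known [10], [11], as is their linear convergence to a logit equilibrium [12]; what is new here is the estimate at each source. Related locality results concern load balancing [13], max-min linear programs [14], and the decay of sensitivity in graph-structured optimization [15].

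### Paper outline

Section II presents the model and Section III the two routing schemes. Section IV contains the main results, and Section V derives the resulting equilibration times. The longer proofs are collected in the appendices.

## II. System Model and Problem Formulation

### A. Preliminaries

Consider a finite set of links and a set $\mathcal S$ of $n$ sources, each generating one unit of traffic. As in [1], source $s$ splits its traffic over a set $\mathcal A_s$ of paths chosen offline. Its split is a probability vector $x_s=(x_\alpha)_{\alpha\in\mathcal A_s}$, and $x=(x_s)_{s\in\mathcal S}$ is the network's *state*. The load that $s$ places on link $e$ and the total load on $e$ are
$$w_{e,s}=\sum_{\alpha\in\mathcal A_s:\,e\in\alpha}x_\alpha\in[0,1],\qquad w_e=\sum_s w_{e,s}.$$
Link $e$ consumes $c_e(w_e)$, and the total consumption is $C(x)=\sum_ec_e(w_e)$.

Write $\mathcal E_s$ for the set of links on the paths of $s$, and $\mathcal S_e$ for the set of sources with $e\in\mathcal E_s$. The following assumption is in force throughout.

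**Assumption 1.** For constants $A,K\ge2$ and $L,P\ge1$:

a) $|\mathcal A_s|\le A$, $|\mathcal E_s|\le L$ and $|\mathcal S_e|\le K$ for all $s$ and $e$;

b) on the range of feasible loads, each $c_e'$ is nondecreasing and $1$-Lipschitz, with values in $[0,P]$.

*Remark 1.* The value of the Lipschitz constant is a choice of units. The kinked capacity penalties of [1] are covered only after smoothing. We identify a path with its set of links: any such family of sets becomes a family of actual paths once free private connectors are added, and we do not count these connectors.

### B. Pigouvian prices and equilibrium gaps

Link $e$ charges $\pi_e(x)=c_e'(w_e)$, and path $\alpha$ costs $\pi_\alpha=\sum_{e\in\alpha}\pi_e$. We write $\pi_s=(\pi_\alpha)_{\alpha\in\mathcal A_s}$.

**Definition 1.** The *equilibrium gap* of source $s$ is
$$\Gamma_s(x)=\langle\pi_s(x),x_s\rangle-\min_{\alpha\in\mathcal A_s}\pi_\alpha(x).$$
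A state is an *$\varepsilon$-equilibrium* if $\Gamma_s(x)\le\varepsilon$ for every $s$. Along a trajectory $X(t)$, we set $\bar\Gamma_s(T)=T^{-1}\int_0^T\Gamma_s(X(t))\,dt$.

In words, $\Gamma_s$ is the amount by which $s$ overpays at current prices. Since path prices are the partial derivatives of the convex function $C$, all gaps vanish exactly at its minimizers. These states are the Nash equilibria.

### C. The conflict graph

The *conflict graph* $G$ has vertex set $\mathcal S$, with $s\sim s'$ when $s\neq s'$ and $\mathcal E_s\cap\mathcal E_{s'}\neq\emptyset$. Its degrees are at most $KL$. Let $\mathcal L$ be its Laplacian and let $\mathcal D(\varphi)=\sum_{\{s,s'\}:s\sim s'}(\varphi_s-\varphi_{s'})^2$.

**Definition 2.** The *conductance* of $o\in\mathcal S$ at rate $\lambda>0$ is
$$\chi_o(\lambda)=\min\Big\{\mathcal D(\varphi)+\lambda\sum_s\varphi_s^2:\ \varphi_o=1\Big\}.\tag{1}$$

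Truncation shows that the minimizer takes values in $[0,1]$, and it solves $(\lambda+\mathcal L)\varphi=\chi_o(\lambda)\mathbf 1_o$. Hence $g=(\lambda+\mathcal L)^{-1}\mathbf 1_o$ satisfies
$$0\le g_s\le g_o=1/\chi_o(\lambda).\tag{2}$$
Here $g_o$ is the expected time spent at $o$ by a random walk that starts there, crosses each edge at unit rate, and is killed at rate $\lambda$. Note that $\lambda\le\chi_o(\lambda)\le n\lambda$.

For an infinite connected graph of bounded degree, we take the infimum in (1) over finitely supported $\varphi$ and allow $\lambda=0$. Then $\chi_o(\lambda)\downarrow\chi_o(0)$ as $\lambda\downarrow0$. The graph is recurrent if and only if $\chi_o(0)=0$ [16, Ch. 2].

## III. Boltzmann Routing

### A. Routing with cumulative scores

The stochastic Boltzmann routing scheme of [1] is
$$dY_\alpha=\pi_\alpha(X)\,dt+dZ_\alpha,\qquad X_\alpha=\frac{e^{-\eta(t)Y_\alpha}}{\sum_{\beta\in\mathcal A_s}e^{-\eta(t)Y_\beta}},\qquad Y(0)=0.\tag{SBR}$$
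The inverse temperature $\eta(t)>0$ is smooth and nonincreasing. The noise $Z$ is a continuous martingale with $Z(0)=0$ and $d[Z_\alpha]\le\sigma^2dt$. Arbitrary correlations between paths are allowed, so the link-noise model of [1] is included.

We say that a possibly random trajectory has *regret rate* $\lambda>0$ at horizon $T$ if, for every source $s$ and every fixed split $p$,
$$\frac1T\,\mathbb E\int_0^T\langle\pi_s(X(t)),X_s(t)-p\rangle\,dt\le\lambda.\tag{3}$$
Discrete-time algorithms are included as piecewise constant trajectories. The following estimate is standard [1], [17]; Appendix A recalls its proof.

**Proposition 1.** *At horizon $T$, (SBR) has regret rate*
$$\lambda=\frac{\log A}{T\eta(T)}+\frac{\sigma^2}{2T}\int_0^T\eta(t)\,dt.$$

### B. Routing with discounted scores

Our second scheme runs in rounds $k=0,1,\dots$ and gradually forgets old prices. For constants $\eta,\mu>0$, it is
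$$Y_{k+1}=\frac{Y_k+\pi(x_k)+\xi_k}{1+\eta\mu},\qquad x_{k,\alpha}=\frac{e^{-\eta Y_{k,\alpha}}}{\sum_{\beta\in\mathcal A_s}e^{-\eta Y_{k,\beta}}},\qquad Y_0=0.\tag{DBR}$$
Conditionally on the past, the noise has mean zero and satisfies $\mathbb E\|\xi_{k,s}\|_\infty^2\le\sigma^2$ for each source. With $\mu=0$, this would be a discretization of (SBR) with one round per unit of time. In both schemes, a source only observes the prices of its own paths.

## IV. Convergence Analysis

We begin with a guarantee for each source that holds whatever the learning rule.

**Theorem 1.** *If a trajectory has regret rate $\lambda$ at horizon $T$, then every source $o$ satisfies*
$$\mathbb E\,\bar\Gamma_o(T)\le2KL\,\chi_o(\lambda)+2L\sqrt{K\chi_o(\lambda)}.$$

The proof (Appendix B) adds up the sources' regrets with weights $\varphi_s^2$. Equal weights give the usual aggregate estimate, which corresponds to $\chi_o(\lambda)\le n\lambda$. Unequal weights discount distant sources, but they create an error on each shared link. Convexity reduces the total error to the Dirichlet energy of $\varphi$.

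Our next result shows that the conductance is not an artifact of this proof. From now on we consider the power-law schedules
$$\eta(t)=\eta_0(1+t)^{-a},\qquad \eta_0>0,\quad 0\le a<1.\tag{4}$$

**Theorem 2.** *Fix $a\in[0,1)$ and $D\ge2$. There are positive constants $c,C,\lambda_0$, depending only on $a$ and $D$, with the following property. Let $G$ be a finite graph with degrees at most $D$, and let $o$ be a vertex. Let $T$ be such that $\lambda=1/(T\eta(T))\le\lambda_0$, and put $\chi=\chi_o(\lambda)$. Consider (SBR) with schedule (4) and no noise.*

*a) If $\chi\ge C\lambda\log(1/\lambda)$, there is a network with conflict graph $G$, with $A=K=2$ and $L=P=D+3$, in which*
$$\Gamma_o(X(t))\ge c\chi\qquad\text{for all }t\in[T/2,T].$$

*b) Let $\hat\chi=\min\{\chi,1\}$. There is a network with $A=2$, $K=3$ and $L=P=D+3$ in which some source $o'$ has*
$$\Gamma_{o'}(X(t))\ge c\sqrt{\hat\chi}\qquad\text{for all }t\in[T/2,T].$$
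*Its conflict graph is $G$ with a chain of $O(1+\log(1/\hat\chi))$ sources attached at $o$. The chain has at most two sources at each distance from $o$.*

The mechanism, detailed in Appendix C, is a slow drift of the surrounding traffic. Each source has a very weak preference for one of its two paths. Together, these preferences change the prices of one source by an amount comparable to the conductance. By then, that source has accumulated a large score against the path that has become cheaper, and it does not switch. In part b), the chain acts as a lever that amplifies the price change from $\hat\chi$ to $\sqrt{\hat\chi}$.

Combining the two theorems gives our main result.

**Theorem 3.** *Let $\mathbb G$ be an infinite connected graph with degrees at most $D$, let $o$ be a vertex, and let $L,P\ge D+3$. Run (SBR) with schedule (4), where either $a\in(0,1)$ and $\sigma\geq 0$, or $a=\sigma=0$. Let $W(T)$ be the supremum of $\mathbb E\,\bar\Gamma_o(T)$ over all noise processes with volatility bound $\sigma$ and all finite networks satisfying Assumption 1 whose conflict graph is a subgraph of $\mathbb G$ containing $o$. Then*
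$$\lim_{T\to\infty}W(T)=0\quad\Longleftrightarrow\quad\mathbb G\text{ is recurrent}.$$
*If $\mathbb G$ is transient, then $\liminf_{T\to\infty}W(T)\ge c\,\chi_o(0)>0$, with $c$ depending only on $a$ and $D$.*

*Remark 2.* The slow network depends on $T$. This is unavoidable, since $\chi_o(\lambda)\le n\lambda$ forces convergence in each fixed finite network. Theorem 3 concerns the uniformity of that convergence.

We now show that discounting removes the need for recurrence. Let $\kappa=\sqrt{\mu/(2KL)}$, and let $V$ be any upper bound on
$$\max_{o\in\mathcal S}\ \sum_{s\in\mathcal S}(1+\kappa)^{-2\operatorname{dist}(o,s)},$$
where distances are taken in the conflict graph.

**Theorem 4.** *If $\eta\le1/(2KL)$ and $\mu\le1$, then (DBR) satisfies, for every source $s$ and every round $k$,*
$$\mathbb E\,\Gamma_s(x_k)\le\mu\log A+L(K+P)\Big[V\Big(e^{-\eta\mu k/4}\log A+\frac{2\eta\sigma^2}{\mu}\Big)\Big]^{1/2}.$$

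Unlike Theorem 1, this bound holds in each round, with no time averaging.

**Corollary 1.** *Let $\varepsilon\in(0,1/2]$ and $\mu=\varepsilon/(2\log A)$. For a suitable $\eta$, every source has $\mathbb E\,\Gamma_s(x_k)\le\varepsilon$ from round*
$$O\big((\varepsilon^{-1}+\sigma^2V\varepsilon^{-4})\log(V/\varepsilon)\big)$$
*onwards, with constants depending only on $A,K,L,P$. If $\sigma=0$, these states are $\varepsilon$-equilibria.*

*One may always take $V=n$. If balls of radius $r$ contain at most $b(r)=e^{o(r)}$ sources, then $V$ can be chosen to depend only on $b$, $\varepsilon$ and the constants of Assumption 1. If $b(r)=O(r^d)$, one may take $V=O(\varepsilon^{-d/2})$.*

*Proof.* Take $\eta=\min\{1/(2KL),\,c\varepsilon^3/(\sigma^2V)\}$ with $c$ small. For the bounds on $V$, put $q=(1+\kappa)^{-2}$. Summation by parts bounds the sum defining $V$ by $(1-q)\sum_{r\ge0}b(r)q^r$. ∎

Finally, some condition on the conflict graph is needed for any method. A *local protocol* is one in the standard model of [18]. Each source knows all paths in the network and the cost functions of its own links, and it may use shared randomness. In each round, it exchanges arbitrary messages with its neighbors in the conflict graph. The noiseless scheme (DBR) is a local protocol.

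**Theorem 5.** *For every $\ell\ge1$, there are two networks with $n=(10^{\ell+1}-1)/9$ sources, affine prices, $A=2$, $K=3$ and $L=P=8$, with the following property. Any local protocol that runs for fewer than $\ell$ rounds fails, with probability at least $1/2$ on one of them, to produce a $\frac1{40}$-equilibrium.*

Thus, for fixed $\varepsilon\le1/40$ and constants at least as large as these, reaching an $\varepsilon$-equilibrium takes $\Theta(\log n)$ rounds in the worst case. Discounted Boltzmann routing attains this order.

## V. Equilibration Times

We now specialize to noiseless routing with $\eta\equiv1$ in (SBR). A network has *growth degree $d$* if all balls of radius $r$ in its conflict graph contain at most $b(1+r)^d$ sources. For instance, sources of bounded density in the plane, with routes of bounded geographic length, have growth degree $2$.

Fix $b,A,K,L,P$ large enough in terms of $d$. For a class of networks, let $T_\varepsilon$ be the least time such that $\bar\Gamma_s(T)\le\varepsilon$ for all $T\ge T_\varepsilon$, all sources, and all networks in the class.

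**Corollary 2.** *The following estimates hold for all sufficiently small $\varepsilon$. In the last two rows, networks have at most $n$ sources, where $n\ge1/\varepsilon$.*

| Conflict graph | $T_\varepsilon$ under (SBR) | Rounds of (DBR) to an $\varepsilon$-equilibrium |
|---|---|---|
| Growth degree $1$ | $\Theta(\varepsilon^{-4})$ | $O(\varepsilon^{-1}\log(1/\varepsilon))$ |
| Growth degree $2$ | $\exp\Theta(\varepsilon^{-2})$ | $O(\varepsilon^{-1}\log(1/\varepsilon))$ |
| Growth degree $d\ge3$ | $\Theta(n/\varepsilon^2)$ | $O(\varepsilon^{-1}\log(1/\varepsilon))$ |
| Unrestricted | $\Theta(n/\varepsilon^2)$ | $O(\varepsilon^{-1}\log(n/\varepsilon))$ |

*Proof.* The last column is Corollary 1.

For the upper bounds on $T_\varepsilon$, apply Theorem 1 with $\lambda=(\log A)/T$. It suffices to make $\chi_o(\lambda)$ a small multiple of $\varepsilon^2$. Write $r_s=\operatorname{dist}(o,s)$.

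- For $d=1$, the function $\varphi_s=(1-r_s\sqrt\lambda)_+$ gives $\chi_o(\lambda)=O(\sqrt\lambda)$.
- For $d=2$, take $\varphi_s=(1-\log(1+r_s)/\log\rho)_+$ with $\rho=\lambda^{-1/4}$. Summing over dyadic shells gives $\mathcal D(\varphi)=O(1/\log\rho)$, while $\lambda\sum_s\varphi_s^2=O(\sqrt\lambda)$. So $\chi_o(\lambda)=O(1/\log(1/\lambda))$.
- In the remaining cases, use $\chi_o(\lambda)\le n\lambda$.

For the lower bounds, let $G$ be the torus $(\mathbb Z/m)^d$ with $d\in\{1,2,3\}$, and let $\lambda=1/T$. Diagonalizing its Laplacian gives
$$\frac1{\chi_o(\lambda)}=\frac1{m^d}\sum_{k\in(\mathbb Z/m)^d}\frac1{\lambda+4\sum_i\sin^2(\pi k_i/m)}\le\frac1{m^d\lambda}+C\int_{[-1,1]^d}\frac{dy}{\lambda+|y|^2}.$$
For $d=1,2,3$, the integral is $O(\lambda^{-1/2})$, $O(\log(1/\lambda))$ and $O(1)$ respectively. Take $m\ge1/\lambda$ when $d\le2$, and $n/16\le m^3\le n/2$ when $d=3$.

Theorem 2b) then gives a source whose average gap is at least a constant times $T^{-1/4}$, $(\log T)^{-1/2}$ and $\min\{1,\sqrt{n/T}\}$ respectively. The attached chain preserves the growth degree. For $d=3$ and $T$ of order $n/\varepsilon^2$, it has $O(\log(1/\varepsilon))\le n/2$ sources. ∎

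## VI. Conclusions and Perspectives

For networks of bounded local complexity with Lipschitz prices, the scalability of Boltzmann routing has an exact geometric criterion. Under power-law heating, time-averaged gaps vanish independently of network size precisely on recurrent conflict graphs. Discounting extends size-independent guarantees to all graphs of subexponential growth. On tree-like graphs, no local protocol brings all sources to equilibrium in a bounded number of rounds. Our lower bounds are worst-case statements, so they do not conflict with the simulations of [1].

Two questions remain open. Theorem 1 controls time averages, and we do not know whether the instantaneous gap of noiseless Boltzmann routing vanishes uniformly on every recurrent graph. We also do not know which graphs of exponential growth admit size-independent local protocols.

## Appendix A: Preliminary Results

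*Proof of Proposition 1.* Fix a source $s$, and let $h(p)=\sum_\alpha p_\alpha\log(|\mathcal A_s|p_\alpha)\in[0,\log A]$. Define
$$\Psi(t,y)=\max_p\Big\{-\langle y,p\rangle-\frac{h(p)}{\eta(t)}\Big\}=\frac1{\eta(t)}\log\Big(\frac1{|\mathcal A_s|}\sum_\alpha e^{-\eta(t)y_\alpha}\Big).$$
This function is nonincreasing in $t$. At $y=Y_s$, its gradient is $-X_s$ and its Hessian is $\eta(\operatorname{diag}X_s-X_sX_s^\top)$. Itô's formula therefore gives
$$d\Psi\le-\langle X_s,dY_s\rangle+\tfrac12\eta\sigma^2dt.$$
We also have $\Psi(0,0)=0$ and $\Psi(T,Y_s)\ge-\langle Y_s,p\rangle-(\log A)/\eta(T)$. Integrating and taking expectations proves the claim. ∎

For two states $x,x'$, write $\Delta x=x-x'$, and define $\Delta\pi$ and $\Delta w$ likewise. Note that $|\Delta w_{e,s}|\le\frac12\|\Delta x_s\|_1\le1$.

**Lemma A.1.** *Let $\varphi\ge0$ and $\varphi_e=\max_{s\in\mathcal S_e}\varphi_s$. Then*
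$$\sum_s\varphi_s^2\langle\Delta\pi_s,\Delta x_s\rangle\ge\frac12\sum_e\varphi_e^2(\Delta\pi_e)^2-2K\sum_e\sum_{s\in\mathcal S_e}(\varphi_e-\varphi_s)^2(\Delta w_{e,s})^2.\tag{A.1}$$
*Moreover, for every source $s$,*
$$\Gamma_s(x)\le\Gamma_s(x')+\langle\pi_s(x'),\Delta x_s\rangle+\sum_{e\in\mathcal E_s}|\Delta\pi_e|.\tag{A.2}$$

*Proof.* The left side of (A.1) equals $\sum_e\Delta\pi_e\sum_{s\in\mathcal S_e}\varphi_s^2\Delta w_{e,s}$. Since $c_e'$ is nondecreasing and $1$-Lipschitz, $\Delta\pi_e\Delta w_e\ge(\Delta\pi_e)^2$. Also, $0\le\varphi_e^2-\varphi_s^2\le2\varphi_e(\varphi_e-\varphi_s)$. The term of link $e$ is therefore at least
$$\varphi_e^2(\Delta\pi_e)^2-2\varphi_e|\Delta\pi_e|\sum_{s\in\mathcal S_e}(\varphi_e-\varphi_s)|\Delta w_{e,s}|.$$
Now use $2uv\le u^2/2+2v^2$ and the Cauchy–Schwarz inequality.

For (A.2), write
$$\Gamma_s(x)=\max_{\alpha\in\mathcal A_s}\sum_{e\in\mathcal E_s}\pi_e(x)\big(w_{e,s}(x)-\mathbf 1\{e\in\alpha\}\big).$$
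Each bracket lies in $[-1,1]$. So replacing $\pi_e(x)$ by $\pi_e(x')$ changes the maximum by at most $\sum_{e\in\mathcal E_s}|\Delta\pi_e|$. The new maximum is $\Gamma_s(x')+\langle\pi_s(x'),\Delta x_s\rangle$. ∎

## Appendix B: Conductance and Recurrence

*Proof of Theorem 1.* Let $x^*$ minimize $C$, and let $\varphi$ be the minimizer in (1). We apply Lemma A.1 to $x=X(t)$ and $x'=x^*$. Put $m_s=\langle\pi_s(x^*),\Delta x_s\rangle$, which is nonnegative because $x^*$ is an equilibrium.

Each nonzero term $(\varphi_e-\varphi_s)^2$ in (A.1) is the energy of a conflict edge. This edge joins $s$ to a source that maximizes $\varphi$ on $\mathcal S_e$. A given edge arises in this way from at most $L$ links, so the double sum in (A.1) is at most $L\mathcal D(\varphi)$. Since $\varphi_o=1$ and $\varphi_e=1$ on $\mathcal E_o$, we obtain
$$\sum_s\varphi_s^2\langle\pi_s(X),X_s-x_s^*\rangle\ge m_o+\frac12\sum_{e\in\mathcal E_o}(\Delta\pi_e)^2-2KL\,\mathcal D(\varphi).$$
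Average over time, take expectations, and use (3) with $p=x_s^*$:
$$\frac1T\,\mathbb E\int_0^T\Big[m_o+\frac12\sum_{e\in\mathcal E_o}(\Delta\pi_e)^2\Big]dt\le2KL\,\mathcal D(\varphi)+\lambda\sum_s\varphi_s^2\le M,$$
where $M=2KL\chi_o(\lambda)$. By (A.2), $\Gamma_o(X)\le m_o+\sum_{e\in\mathcal E_o}|\Delta\pi_e|$. The Cauchy–Schwarz inequality now gives $\mathbb E\,\bar\Gamma_o(T)\le M+\sqrt{2LM}$. ∎

*Proof of Theorem 3.* Restricting test functions shows that $\chi_o^G(\lambda)\le\chi_o^{\mathbb G}(\lambda)$ for every finite subgraph $G$ containing $o$. The regret rate in Proposition 1 tends to zero. If $\mathbb G$ is recurrent, Theorem 1 therefore gives $W(T)\to0$.

Now suppose that $\mathbb G$ is transient, and let $G_r$ be its ball of radius $r$ around $o$. Fix $\lambda>0$. The minimizers in (1) on $G_r$ take values in $[0,1]$, so a subsequence converges pointwise to some $\varphi$. By Fatou's lemma,
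$$\mathcal D(\varphi)+\lambda\sum_s\varphi_s^2\le\sup_r\chi_o^{G_r}(\lambda)<\infty.$$
Thus $\varphi\in\ell^2$. Degrees are bounded, so $\mathcal D$ is continuous on $\ell^2$. Truncating $\varphi$ to finite sets then gives $\chi_o^{\mathbb G}(0)\le\sup_r\chi_o^{G_r}(\lambda)$.

For large $T$, put $\lambda=1/(T\eta(T))$ and choose $r$ with $\chi_o^{G_r}(\lambda)\ge\chi_o^{\mathbb G}(0)/2$. Since $\lambda\to0$ as $T\to\infty$, Theorem 2a) applies to $G_r$. Zero noise is admissible, so the claimed lower bound follows. ∎

## Appendix C: Construction of Slow Sources

Every source in this appendix has two paths, labelled $0$ and $1$. Let $z_s$ be its flow on path $1$, and put $\delta_s=\frac12-z_s$. Let $d_s$ be the price of path $1$ minus that of path $0$. If $d_s<0$, then $\Gamma_s=(1-z_s)|d_s|$.

Each path has a private link of constant price. These links let us prescribe the constant term of every $d_s$. We also use two kinds of shared link, both with price $c_e'(w)=w$.

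- A *spring* between $s$ and $s'$ lies on path $1$ of $s$ and on path $0$ of $s'$. Its load is $1-\delta_s+\delta_{s'}$. Up to constants, it adds $-(\delta_s-\delta_{s'})$ to $d_s$ and $-(\delta_{s'}-\delta_s)$ to $d_{s'}$.
- A *gear* from $u$ to $v,v'$ lies on path $0$ of $u$ and on path $1$ of both $v$ and $v'$. Its load is $\frac32+\tau$, where $\tau=\delta_u-\delta_v-\delta_{v'}$. Up to constants, it adds $-\tau$ to $d_u$ and $\tau$ to both $d_v$ and $d_{v'}$.

Without noise, (SBR) gives $\delta_s=f\big(\eta(t)\int_0^td_s\big)$, where $f(q)=\frac12\tanh(q/2)$. Hence
$$\dot\delta_s=\Big(\frac14-\delta_s^2\Big)\Big[\eta(t)\,d_s-\frac{a\,f^{-1}(\delta_s)}{1+t}\Big],\qquad\delta_s(0)=0.\tag{C.1}$$
Put $r(t)=\lambda t\eta(t)$. On $[0,T]$, we have
$$\frac tT\le r\le\Big(\frac tT\Big)^{1-a},\qquad\dot r=\lambda\eta-\frac{ar}{1+t},\qquad0\le\frac{ar}{1+t}\le\lambda\eta.\tag{C.2}$$

Our networks consist of a set of *drivers*, coupled by springs and gears, and one *target* $\omega$. The drivers' shared links contribute $-(H\delta)_s$ to $d_s$, up to constants, for some matrix $H$. Suppose that $H$ has nonpositive off-diagonal entries. Suppose also that there are a driver $s_*$, vectors $R$ and $g$, and a number $N>0$ such that
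$$0<R\le1,\qquad HR=0,\qquad Hg+\lambda g\ge\mathbf 1_{s_*},\qquad0\le Ng\le R/2.\tag{C.3}$$
Write $R_*=R_{s_*}$, and set
$$\theta=\frac{\min\{N,R_*\}}{512},\qquad\gamma=32^{-1/(1-a)}.$$

Join the target to $s_*$ by a link on path $1$ of both, with price
$$c_e'(w)=1-\min\big\{(\tfrac12-\tfrac{R_*}{128}-w)_+,\ \theta\big\}.$$
This function is nondecreasing and $1$-Lipschitz. Along the trajectory it equals $1-J$, where
$$J=\min\big\{(\delta_{s_*}-\tfrac{R_*}{128}-z_\omega)_+,\ \theta\big\}.$$
Finally, choose the private prices so that
$$d_s=\lambda R_s-(H\delta)_s-J\,\mathbf 1\{s=s_*\}\quad\text{for drivers},\qquad d_\omega=(1-\gamma/2)\theta-J.$$

**Lemma C.1.** *If $\lambda\le1/e$ and $\gamma\theta\ge4\lambda\log(1/\lambda)$, then $\Gamma_\omega(X(t))\ge\gamma\theta/8$ on $[T/2,T]$.*

*Proof.* Regard $J(t)$ as a given continuous function of time. The drivers' system (C.1) is then locally Lipschitz, and its $s$-th equation is nondecreasing in $\delta_{s'}$ for every $s'\ne s$. By the Müller–Kamke comparison theorem [19, §10], its solution lies between any subsolution and any supersolution with the same initial value.

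*Step 1: an upper barrier.* Evaluate (C.1) at $\bar\delta=rR/4$. Since $H\bar\delta=0$ and $J\ge0$, we have $d_s\le\lambda R_s$. Also $f^{-1}(\bar\delta_s)\ge4\bar\delta_s=rR_s$. By (C.2), the bracket in (C.1) is at most $\dot rR_s$, which is nonnegative. The right side is therefore at most $\dot rR_s/4$. So $\bar\delta$ is a supersolution, and $\delta\le rR/4$.

It follows that $J=0$ whenever $r\le1/32$, and in particular on $[0,\gamma T]$. Since $J\le\theta\le N/512$, we also have
$$J\le rN/16\quad\text{on }[0,T].\tag{C.4}$$

*Step 2: a lower barrier.* Evaluate (C.1) at $\underline\delta=r(R-Ng)/16$, which lies between $rR/32$ and $rR/16$. By (C.3) and (C.4),
$$d_s\ge\lambda R_s+\frac{rN}{16}\big(\mathbf 1\{s=s_*\}-\lambda g_s\big)-J\,\mathbf 1\{s=s_*\}\ge\frac{31}{32}\lambda R_s.$$
For $0\le\delta\le1/16$, we have $\frac14-\delta^2\ge\frac15$, and hence $f^{-1}(\delta)\le5\delta$. By (C.2), the right side of (C.1) is at least
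$$\frac15\Big(\frac{31}{32}-\frac5{16}\Big)\lambda\eta R_s\ge\frac{\lambda\eta R_s}{16}\ge\dot{\underline\delta}_s.$$
So $\underline\delta$ is a subsolution. On $[T/2,T]$, this gives $\delta_{s_*}\ge R_*/64$. Since $\theta\le R_*/128$, we conclude that $J\ge\theta-z_\omega$ there.

*Step 3: the target does not switch.* Recall that $J=0$ on $[0,\gamma T]$ and that $J\le\theta$ always. For $t\in[T/2,T]$,
$$\int_0^td_\omega\ge(1-\gamma/2)\theta t-\theta(t-\gamma T)\ge\gamma\theta T/2.$$
Since $\eta(t)\ge1/(\lambda T)$, it follows that
$$z_\omega\le e^{-\gamma\theta/(2\lambda)}\le\lambda^2\le\gamma\theta/4.$$
By Step 2, $-d_\omega\ge\gamma\theta/2-z_\omega\ge\gamma\theta/4$. As $1-z_\omega\ge1/2$, the claim follows. ∎

*Proof of Theorem 2a).* Take $\omega=o$. The drivers are the vertices of $G-o$, with a spring on each edge. Then $H$ is the Laplacian of $G-o$, and we take $R\equiv1$.

For each neighbor $s$ of $o$, consider the minimizer defining $\chi_s^{G-o}(\lambda)$. Take the pointwise maximum of these functions, and extend it by $1$ at $o$. The edges at $o$ carry no energy. The energy and squared norm of a maximum are at most the corresponding sums, so
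$$\chi\le\lambda+\sum_{s\sim o}\chi_s^{G-o}(\lambda).$$
Hence some neighbor $s_*$ has $\chi_{s_*}^{G-o}(\lambda)\ge(\chi-\lambda)/D$.

By (2), conditions (C.3) hold with $g=(\lambda+H)^{-1}\mathbf 1_{s_*}$ and $N=\chi_{s_*}^{G-o}(\lambda)/2$. The test function $\mathbf 1_o$ gives $\chi-\lambda\le D$, and the hypothesis gives $\chi\ge2\lambda$. Therefore $\theta\ge\chi/(2048D)$, and Lemma C.1 applies if $C$ is large enough.

Shared links of zero price on the remaining edges at $o$ make the conflict graph exactly $G$. Each source uses at most $D$ shared links and two private ones. The private prices can be taken in $[0,D+1]$. ∎

*Proof of Theorem 2b).* Put a spring on every edge of $G$. Let $u_0=o$ and $j=\lceil\log_2\hat\chi^{-1/2}\rceil$. For $i=1,\dots,j$, add three sources $v_i,v_i',u_i$. Add a gear from $u_{i-1}$ to $v_i,v_i'$, and identically oriented springs from $v_i$ and $v_i'$ to $u_i$. All these sources, together with those of $G$, are drivers. We take $s_*=u_j$, and the target is a new source $\omega=o'$. The bounds $K=3$ and $L=P=D+3$ follow by the same count as in part a).

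By symmetry and uniqueness of solutions, $\delta_{v_i}=\delta_{v_i'}$. We merge these two variables, which gives
$$\begin{aligned}
(H\delta)_{u_0}&=(\mathcal L\delta)_o+(\delta_{u_0}-2\delta_{v_1}),\\
(H\delta)_{v_i}&=(2\delta_{v_i}-\delta_{u_{i-1}})+(\delta_{v_i}-\delta_{u_i}),\\
(H\delta)_{u_i}&=2(\delta_{u_i}-\delta_{v_i})+(\delta_{u_i}-2\delta_{v_{i+1}})\qquad(i\ge1).
\end{aligned}$$
The last bracket is omitted at $u_j$, and $H$ agrees with $\mathcal L$ at the other vertices of $G$. The off-diagonal entries of $H$ are nonpositive. Moreover, $HR=0$ if we set $R=1$ on $G$ and $R=2^{-i}$ at $v_i$ and $u_i$.

On $G$, set $g=2^{-j}(\lambda+\mathcal L)^{-1}\mathbf 1_o$. Extend $g$ along the chain by
$$2g_{v_i}-g_{u_{i-1}}=g_{u_i}-g_{v_i}=2^{\,i-1-j}.$$
Substitution gives $Hg+\lambda g\ge\mathbf 1_{u_j}$. Furthermore, $0\le g_{v_i}\le g_{u_i}$ and
$$2^ig_{u_i}=2^{i-1}g_{u_{i-1}}+\tfrac34\,4^i\,2^{-j}.$$
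Together with (2), this shows that
$$g_s/R_s\le2^{-j}/\hat\chi+2^j\le3\hat\chi^{-1/2}\quad\text{for every driver }s.$$

Thus (C.3) holds with $N=\sqrt{\hat\chi}/6$. Since $R_*=2^{-j}\ge\sqrt{\hat\chi}/2$, we get $\theta=\sqrt{\hat\chi}/3072$. Finally, $\hat\chi\ge\lambda$, so the hypothesis of Lemma C.1 holds once $\lambda_0$ is small enough. ∎

## Appendix D: Analysis of Discounted Routing

*Proof of Theorem 4.* Let $x^\mu$ minimize $C(x)+\mu\sum_\alpha x_\alpha\log x_\alpha$. Then $x^\mu_\alpha\propto e^{-\pi_\alpha(x^\mu)/\mu}$ within each source. This gives $\pi_\alpha(x^\mu)-\min_\beta\pi_\beta(x^\mu)\le\mu\log(1/x^\mu_\alpha)$, and hence $\Gamma_s(x^\mu)\le\mu\log A$.

Take differences $\Delta$ between $x_k$ and $x^\mu$, and put $Y^\mu=\pi(x^\mu)/(\eta\mu)$. The update becomes a convex combination:
$$Y_{k+1}=\frac1{1+\eta\mu}(Y_k+\Delta\pi+\xi_k)+\frac{\eta\mu}{1+\eta\mu}Y^\mu.$$
Let $F_s(Y)$ be the Kullback–Leibler divergence from $x_s^\mu$ to the split induced by $Y$:
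$$F_s(Y)=\sum_{\alpha\in\mathcal A_s}x_\alpha^\mu\log x_\alpha^\mu+\eta\langle Y_s,x_s^\mu\rangle+\log\sum_{\alpha\in\mathcal A_s}e^{-\eta Y_\alpha}.$$
This function is convex, vanishes at $Y^\mu$, and is at most $\log A$ at $0$. Hoeffding's lemma gives
$$F_s(Y_k+u)\le F_s(Y_k)-\eta\langle u_s,\Delta x_s\rangle+\tfrac12\eta^2\|u_s\|_\infty^2.$$
Writing $\mathbb E_k$ for expectation conditional on the past, we obtain
$$(1+\eta\mu)\,\mathbb E_kF_s(Y_{k+1})\le F_s(Y_k)-\eta\langle\Delta\pi_s,\Delta x_s\rangle+\eta^2\|\Delta\pi_s\|_\infty^2+\eta^2\sigma^2.\tag{D.1}$$

Fix a source $o$. Let $\varphi_s=(1+\kappa)^{-\operatorname{dist}(o,s)}$ and $\Phi_k=\sum_s\varphi_s^2F_s(Y_k)$. For $s\in\mathcal S_e$, we have $\varphi_e-\varphi_s\le\kappa\varphi_s$. Pinsker's inequality gives $(\Delta w_{e,s})^2\le F_s(Y_k)/2$. So (A.1) yields
$$\sum_s\varphi_s^2\langle\Delta\pi_s,\Delta x_s\rangle\ge\frac12\sum_e\varphi_e^2(\Delta\pi_e)^2-\frac\mu2\Phi_k.$$
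On the other hand, $\sum_s\varphi_s^2\|\Delta\pi_s\|_\infty^2\le KL\sum_e\varphi_e^2(\Delta\pi_e)^2$. Sum (D.1) with weights $\varphi_s^2$, and use $\eta KL\le1/2$:
$$(1+\eta\mu)\,\mathbb E\Phi_{k+1}\le(1+\eta\mu/2)\,\mathbb E\Phi_k+\eta^2\sigma^2V.$$
Since $\eta\mu\le1$ and $\Phi_0\le V\log A$, it follows that
$$\mathbb EF_o(Y_k)\le\mathbb E\Phi_k\le\Xi:=V\Big(e^{-\eta\mu k/4}\log A+\frac{2\eta\sigma^2}\mu\Big).$$

The source $o$ was arbitrary, so $\mathbb E|\Delta w_{e,s}|\le\sqrt\Xi$ for all $e$ and $s$. Consequently, $\mathbb E|\Delta\pi_e|\le K\sqrt\Xi$ and $\mathbb E\langle\pi_s(x^\mu),\Delta x_s\rangle\le LP\sqrt\Xi$. Inserting these bounds in (A.2) completes the proof. ∎

## Appendix E: A Lower Bound for Local Protocols

*Proof of Theorem 5.* We use the notation of Appendix C. Place the sources on the complete $10$-ary tree of height $\ell$. Divide the children of each internal source into five pairs, and add a gear from the parent to each pair. A gear $e$ from $u$ to $v,v'$ has price $\frac32+\tau_e$, where $\tau_e=\delta_u-\delta_v-\delta_{v'}\in[-\frac32,\frac32]$.

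Let $e(s)$ be the gear joining $s$ to its parent, and set $\tau_{e(s)}=0$ at the root. Choose private prices in $[0,8]$ so that
$$d_s=\tau_{e(s)}-\sum_{e\text{ from }s}\tau_e\quad\text{at internal sources},\qquad d_s=\tau_{e(s)}\mp2\quad\text{at leaves}.$$
The two signs define the two networks, which differ only on the leaves' private links.

Consider a $\frac1{40}$-equilibrium of the first network. Any source with $d_s\le-\frac12$ must have $z_s\ge\frac{19}{20}$, that is, $\delta_s\le-\frac9{20}$. This applies to every leaf. If it applies to all children of $s$, then each gear from $s$ has $\tau_e\ge-\frac12+\frac9{10}=\frac25$. In that case $d_s\le\frac32-2=-\frac12$. By induction, the root has $z\ge\frac{19}{20}$. Symmetrically, the root has $z\le\frac1{20}$ in every $\frac1{40}$-equilibrium of the second network.

The leaves are at distance $\ell$ from the root in the conflict graph. After fewer than $\ell$ rounds, the root's output therefore has the same distribution in both networks. The two required ranges are disjoint, so the two success probabilities add up to at most $1$. ∎

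## References

[1] P. Mertikopoulos, A. L. Moustakas, and A. Tzanakaki, "Boltzmann meets Nash: Energy-efficient routing in optical networks under uncertainty," arXiv:1605.01451, 2016.

[2] A. Blum, E. Even-Dar, and K. Ligett, "Routing without regret: On convergence to Nash equilibria of regret-minimizing algorithms in routing games," *Theory of Computing*, vol. 6, 2010.

[3] S. Fischer, H. Räcke, and B. Vöcking, "Fast convergence to Wardrop equilibria by adaptive sampling methods," *SIAM J. Comput.*, vol. 39, 2010.

[4] W. Krichene, B. Drighès, and A. M. Bayen, "Online learning of Nash equilibria in congestion games," *SIAM J. Control Optim.*, vol. 53, 2015.

[5] D. Q. Vu, K. Antonakopoulos, and P. Mertikopoulos, "Fast routing under uncertainty: Adaptive learning in congestion games via exponential weights," in *Proc. NeurIPS*, 2021.

[6] K. Michou, M. Kontalexi, and D. Fotakis, "Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback," arXiv:2611.34861, 2026.

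[7] G. Pólya, "Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz," *Math. Ann.*, vol. 84, 1921.

[8] T. Gallay and S. Slijepčević, "Energy flow in extended gradient partial differential equations," *J. Dynam. Differential Equations*, vol. 13, 2001.

[9] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng, "Fast last-iterate convergence of learning in games requires forgetful algorithms," arXiv:2406.10631, 2024.

[10] D. S. Leslie and E. J. Collins, "Individual Q-learning in normal form games," *SIAM J. Control Optim.*, vol. 44, 2005.

[11] P. Coucheney, B. Gaujal, and P. Mertikopoulos, "Penalty-regulated dynamics and robust learning procedures in games," *Math. Oper. Res.*, vol. 40, 2015.

[12] S. Sokota et al., "A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games," in *Proc. ICLR*, 2023.

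[13] L. Feuilloley, J. Hirvonen, and J. Suomela, "Locally optimal load balancing," in *Proc. DISC*, 2015.

[14] P. Floréen, P. Kaski, T. Musto, and J. Suomela, "Approximating max-min linear programs with local algorithms," in *Proc. IPDPS*, 2008.

[15] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

[16] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[17] M. Bravo and P. Mertikopoulos, "On the robustness of learning in games with stochastically perturbed payoff observations," *Games Econom. Behav.*, vol. 103, 2017.

[18] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[19] W. Walter, *Ordinary Differential Equations*. Springer, 1998.
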